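# Direct Multi-grid Methods of Linear Cost for Shift-Invariant and Layered Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-grid cycle is constructed that solves exactly every invertible shift-invariant system on a periodic cubic grid. The dimension and the number of unknowns per node are fixed, and constants that depend only on the system are precomputed. For $n$ nodes and a stencil of radius $r$, the cycle uses $O(n\log 2r)$ operations in $O(\log n)$ parallel steps. No symmetry, definiteness or separability is assumed. Rounding errors are amplified by a factor polynomial in $\log n$ and the condition number. Four cycles give a backward stable solution when the unit roundoff is below the reciprocal of such a polynomial. The same counts hold for convolution with a lattice Green's function on a cube in an unbounded grid. For fixed $r$ and a side length that is a power of two, they also hold for invertible systems that are periodic and shift-invariant in all directions but one. In contrast, exact red–black coarsening with finite shift-invariant filters produces exponentially growing stencils for every two-dimensional scalar symbol that has an irreducible factor with non-collinear exponents.

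## I. Introduction

The subject of this paper is the exact solution of

$$Au=f \tag{1}$$

on a cubic grid with $n=N^d$ nodes. Each node carries $q$ complex unknowns, and each equation involves only nodes within distance $r$. The integers $d$ and $q$ are fixed. The main case is that of a *linear space invariant* (LSI) system, whose stencil is the same at every node. This covers difference equations with constant coefficients, deconvolution by a finite filter and, after grouping one period into a node, periodic media.

Navarrete Michelini [1] used perfect reconstruction filter banks to turn multi-grid into a direct solver. His cycles would take $O(n\log n)$ operations, $O(n)$ in favorable cases, or $O(\log n)$ parallel steps, if the coarse stencils stayed bounded. He points out that they grow in two or more dimensions, as they do in total reduction [2]. An exact two-level red–black cycle is also studied in [3]. The remaining question is whether an exact multi-level solver can attain these counts beyond one dimension. Here it is answered affirmatively, with a different kind of coarse grid.

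Two restrictions apply. First, the system must be shift-invariant in at least $d-1$ directions. Second, the cost is that of computing $u$ from $f$ once the constants that depend on $A$ are available. For periodic LSI systems with fixed $r$ and $N$ a power of two, these constants can also be obtained in $O(n)$ operations.

The main contribution is Theorem 3. For every LSI system on a periodic or unbounded grid, its inverse or Green's function is applied exactly in $O(n\log 2r)$ operations and $O(\log n)$ parallel steps. Thus the size of the filter replaces the size of the grid in the logarithm of the FFT. For fixed $r$ and a dense inverse, both counts have optimal order. Neither depends on the condition number or the working precision, and the amplification of rounding errors is polynomial in $\log n$ and the condition number.

Theorem 4 extends the result to layered media, for fixed $r$ and $N$ a power of two. Corollary 3 extends it, for fixed $r$, to planar domains with $O(\sqrt n)$ boundary nodes. Theorem 1 shows that no choice of finite shift-invariant filters removes the stencil growth in the two-dimensional example of [1].

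Earlier methods give up linear cost, stability or exactness.

- For a general periodic stencil, the standard direct solver is the FFT, with $O(n\log n)$ operations. A recent preprint [4] lowers the exponent of the logarithm to $1-10^{-13}$ in exact arithmetic.
- For Poisson's equation on a square, Fourier analysis with cyclic reduction takes $O(n\log\log n)$ operations [5], [6].
- Marching [7] takes $O(n)$ operations, but amplifies errors exponentially in the distance marched.
- A solve with a nested dissection factorization [8] takes order $n\log n$ operations in two dimensions and $n^{4/3}$ in three.
- Iterative multi-grid, compressed direct solvers [9] and lattice multipole methods [10] reach $O(n)$ for non-oscillatory elliptic problems at a fixed tolerance. Their cost grows with the number of digits requested.

Several ingredients used below are known. Passing boundary data through a tree of boxes is the principle of [8], [9]. Representing a field by sources on a boundary layer is the method of difference potentials [11]. Fourier transforms of interface data and other sparse data appear in [12], [13], [14]. Applying one matrix to many vectors by fast matrix multiplication is a standard device. The construction here combines them as follows. Aliasing solves the interface problem in linear time once the boxes have side about $\log n$. Below that size there are so many identical boxes that fast multiplication makes the costs of the levels summable. The cycle is arranged so that rounding errors add across levels, with no assumption on the solvability of subdomain problems.

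Section II fixes the model of computation. Section III treats red–black coarsening. Section IV introduces the direct V-cycle, and Section V constructs its level operators. Section VI contains the main results, and Section VII gives examples.

## II. Preliminaries

### A. Grids and systems

The ambient grid is $X=X_1\times\dots\times X_d$. Each $X_i$ is $\mathbb Z/N\mathbb Z$, $\mathbb Z$, or the integer interval $[0,N)$, with $N\ge2$. Distance is the maximum of the coordinate distances, taken cyclically in periodic directions. The *fine grid* is $\Omega=[0,N)^d\subset X$, and $f$ is supported on $\Omega$. For $B\subset X$, the projection $\chi_B$ keeps the values on $B$ and sets the others to zero.

The matrix $A$ has *radius* $r$, where $1\le r\le N$, if its $q\times q$ block $A(x,y)$ vanishes when $x$ and $y$ are more than $r$ apart. In the constructions, $r$ is rounded up to a power of two. The number $\alpha$ bounds all absolute row and column sums of $A$. Hence $\||A|\|\le\alpha$, where $|A|$ is the entrywise modulus. Norms are Euclidean or spectral, and logarithms have base 2. Implied constants, and constants named $C$, depend only on $d$ and $q$, and also on $r$ when $r$ is said to be fixed.

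Two classes of systems are considered.

- An *LSI system* has every $X_i$ equal to $\mathbb Z/N\mathbb Z$ or $\mathbb Z$, and $A(x,y)=a(x-y)$. It comes with a matrix $G(x,y)=g(x-y)$ such that $AG=GA=I$. No decay of the Green's function $g$ is required.
- A *layered system* has $d\ge2$ and $X=(\mathbb Z/N\mathbb Z)^{d-1}\times[0,N)$. The matrix $A$ is invertible and commutes with shifts in the first $d-1$ directions. Its dependence on the last coordinate is arbitrary, and $G=A^{-1}$.

In both cases the task is to apply $\chi_\Omega G\chi_\Omega$. Let $\gamma$ be the norm of $G$ restricted to the nodes within distance $2N$ of $\Omega$, and let $\kappa=\alpha\gamma\ge1$. When $X$ is finite, $\gamma=\|A^{-1}\|$ and the task is to solve (1). For fixed $r$ and the least $\alpha$, the number $\kappa$ is then comparable to the usual condition number.

### B. Exact schemes and rounding errors

**Definition 1 (Scheme).** A *scheme* for a matrix $M$ is a fixed sequence of additions, subtractions and multiplications by complex constants that maps every $x$ exactly to $Mx$. Its *cost* is the number of operations. Its *depth* is the length of the longest chain of dependent operations.

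In floating point, the result of each operation is multiplied by a factor $1+\delta$ with $|\delta|\le\varepsilon$. This factor includes the rounding of the constant involved. Overflow and underflow are ignored.

**Definition 2 (Error Constant).** A scheme for $M$ has *error constant* $\eta\ge1$ at *scale* $\mu\ge\|M\|$ if its computed output $\hat y$ satisfies

$$\|\hat y-Mx\|\le\eta\,\varepsilon\,\mu\,\|x\|\qquad\text{for all }x\text{ and all }\varepsilon\le1/\eta .$$

The following rules come from the triangle inequality and the bound $\|\hat y\|\le2\mu\|x\|$. They will be used without comment.

- In a product of $O(1)$ schemes, the scales multiply and the error constant is $O(\max\eta)$.
- In a balanced sum of $J$ schemes, the scales add and the error constant is $O(\max\eta+\log 2J)$.
- In a direct sum, one takes the largest scale and the largest error constant.
- Passing to a submatrix preserves both bounds.
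- The scale can be lowered from $\mu$ to $\mu'\ge\|M\|$ by multiplying $\eta$ by $\mu/\mu'$.

**Lemma 1.**

(a) A matrix $M$ with at most $J$ non-zero entries per row, applied with balanced sums, has depth and error constant $O(\log 2J)$ at scale $\||M|\|$.

(b) If $K\ge2$ is a power of two, the unitary DFT on $(\mathbb Z/K\mathbb Z)^p$, $p\le d$, and its inverse have cost $O(K^p\log K)$. Their depth and error constant are $O(\log K)$ at scale 1.

(c) A fixed $b\times b$ matrix $M$ can be applied to $J$ vectors with cost $O((J+b)b^{7/5})$, depth $O(\log 2b)$ and error constant $(2b)^{O(1)}$ at scale $\|M\|$.

*Proof.* In (a), each term undergoes at most $1+\lceil\log J\rceil$ roundings. Part (b) follows from [15, Theorem 24.2].

For (c), the exponent of matrix multiplication is less than $12/5$ [16]. So, for some fixed $b_0\ge2$, a bilinear algorithm multiplies $b_0\times b_0$ matrices with at most $b_0^{12/5}$ products. Apply it recursively, with zero padding, to batches of $b$ vectors, and precompute the linear combinations of entries of $M$. This gives the cost and a depth $t=O(\log 2b)$.

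The error bound is of the type proved in [17]. At most $2^t$ paths end at each output. Each path contains one constant of size at most $(2b)^{O(1)}\|M\|$, and its other constants belong to a fixed finite set. Rounding changes the contribution of a path by a relative amount at most $(1+\varepsilon)^t-1$. Summing over the paths and the $b^2$ outputs of a batch gives the bound. ∎

## III. Stencil Growth in Red–Black Coarsening

In this section $d=2$ and $q=1$. A finite filter on a lattice $\Gamma\subset\mathbb Z^2$ is identified with its symbol, a Laurent polynomial with exponents in $\Gamma$. A sublattice $\Gamma'$ of index two defines a red–black partition. The *mirror* $a^\star$ is obtained by changing the signs of the coefficients outside $\Gamma'$. This map is a ring automorphism.

**Definition 3 (Exact Red–Black Reduction).** An *exact red–black reduction* of a symbol $a$ on $\Gamma$ consists of a sublattice $\Gamma'$ of index two and finite filters $\bar F_R,\bar F_I,\tilde F_R,\tilde F_I$ on $\Gamma$ such that

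$$\bar F_R\,a\,\tilde F_I=(\bar F_R\,a\,\tilde F_I)^\star \tag{2}$$

and such that the two coarse symbols on $\Gamma'$,

$$\bar a=\tfrac12\big[\bar F_Ra\bar F_I+(\bar F_Ra\bar F_I)^\star\big],\qquad \tilde a=\tfrac12\big[\tilde F_Ra\tilde F_I+(\tilde F_Ra\tilde F_I)^\star\big],$$

are non-zero.

Equation (2) is the condition of [1, Theorem 4] for exactness of the multiplicative scheme, written as an identity of symbols. The additive scheme of [1] is also covered. Its coarse grid corrections are projections with $\bar K+\tilde K=I$, which implies the multiplicative condition $\tilde K\bar K=0$.

**Theorem 1.** Suppose that $a\neq0$ has an irreducible factor $p$ whose exponents are not collinear. Starting from $a$ on $\mathbb Z^2$, apply exact red–black reductions recursively to both coarse symbols, with arbitrary sublattices and filters at every step. After $k$ levels, some coarse symbol has at least $c\,2^{k/2}$ non-zero coefficients, where $c>0$ depends only on $p$.

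The proof is given in Appendix A. Better filters therefore cannot keep these cycles sparse, and the next section changes the coarse grids.

## IV. A Direct V-cycle on Interface Grids

### A. Interface grids and local inverses

For $B\subset\Omega$, let $B^+$ be the set of nodes within distance $r$ of $B$. Let $\partial B$ be the set of nodes within distance $r$ of both $B$ and $X\setminus B$. The commutator

$$C_B=A\chi_B-\chi_BA$$

is supported on $\partial B\times\partial B$ and satisfies $\||C_B|\|\le\alpha$.

**Definition 4 (Interface Grids).** Let $2r\le m_0<m_1<\dots<m_{\ell-1}\le N$ be powers of two, and put $m_\ell=N$. For $k<\ell$, the *boxes of level $k$* are the non-empty sets $\Omega\cap(m_kj+[0,m_k)^d)$, $j\in\mathbb Z^d$, where $\Omega$ is viewed in $\mathbb Z^d$. The only box of level $\ell$ is $\Omega$. Write $B\prec P$ if $B\subset P$ and $P$ is one level above $B$. The *interface grids* are

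$$\Sigma_B=B^+\ \text{ at level }0,\qquad \Sigma_P=\bigcup_{B\prec P}\partial B\ \text{ at higher levels}.$$

For every box $B$, and for $B\prec P$, the definitions give

$$B^+\setminus B\subset\partial B\subset\Sigma_B\subset B^+,\qquad \Sigma_P\cap B\subset\partial B\subset\Sigma_P. \tag{3}$$

Since $m_0\ge2r$, a node belongs to at most $3^d$ of the sets $B^+$ of one level.

**Definition 5 (Local Inverse).** A *local inverse* for $B$ is a matrix $G_B$ supported on $B^+\times B^+$ such that

$$\chi_BAG_B=\chi_B=G_BA\chi_B .$$

Given local inverses for all boxes, the *level operator* $S_k$ is the direct sum of their restrictions to $\Sigma_B\times\Sigma_B$ over the boxes of level $k$.

If $AG=GA=I$, then $G_B=\chi_{B^+}G\chi_{B^+}$ is a local inverse. This choice is used unless stated otherwise. It is available even when the Dirichlet problem on $B$ is singular.

### B. The cycle

The algorithm is shown in Table I. Each box keeps its own vectors, which are stored only on its interface grid.

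**Table I.** The direct V-cycle.

| Step | Levels | Task |
|---|---|---|
| 1 | $0$ | $v_B=G_B\chi_Bf$ on $\Sigma_B$ |
| 2 | $1,\dots,\ell$ | $v_P=\sum_{B\prec P}\chi_Bv_B-G_P\sum_{B\prec P}C_Bv_B$ on $\Sigma_P$ |
| 3 | $\ell$ | $u_\Omega=v_\Omega$ on $\Sigma_\Omega$ |
| 4 | $\ell-1,\dots,0$ | $u_B=v_B+(\chi_{B^+}-\chi_B)u_P+G_BC_Bu_P$ on $\Sigma_B$, where $B\prec P$ |
| 5 | $0$ | return $\sum_B\chi_Bu_B$ |

By (3), Steps 2 and 4 read the vector of a child or parent only on $\partial B$, where it has been computed. They use the local inverses only through $S_k$.

**Theorem 2.** Let $A$ be any matrix of radius $r$, with local inverses of norm at most $\gamma$, and put $\kappa=\alpha\gamma$. Suppose that each $S_k$ has a scheme with cost $c_k$, depth $t_k$ and error constant $\eta$ at scale $\gamma$. Then Table I is a scheme for $\chi_\Omega G_\Omega\chi_\Omega$ with

$$\text{cost }O\Big(n+\frac{nr^{d+1}}{m_0}+\sum_{k=0}^\ell c_k\Big),\qquad\text{depth }O\Big(\sum_{k=0}^\ell(t_k+\log 2r)\Big),$$

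and error constant $O(\ell^2\kappa^2(\eta+\log 2r))$ at scale $\gamma$.

*Proof.* For $B\subset P$, including $B=P$, Definition 5 gives $G_PC_B=\chi_B-G_P\chi_BA$. Steps 2 and 4 are therefore the restrictions to the interface grids of

$$v_P=G_P\sum_{B\prec P}\chi_BAv_B, \tag{4}$$

$$u_B=v_B+\chi_{B^+}u_P-G_B\chi_BAu_P. \tag{5}$$

Consider these recurrences on the whole sets $P^+$ and $B^+$. If $v_B=G_B\chi_Bf$, then $\chi_BAv_B=\chi_Bf$. Hence (4) gives $v_P=G_P\chi_Pf$ for all $P$ by induction.

Put $u=G_\Omega f$, so that $\chi_\Omega Au=f$ and $u_\Omega=u$. If $u_P=\chi_{P^+}u$, then $\chi_BAu_P=\chi_Bf$, and (5) gives $u_B=\chi_{B^+}u$. This proves exactness.

Each $S_k$ is used at most twice. At level $k<\ell$, the sets $\partial B$ contain $O(nr/m_k)$ nodes in total, and $C_B$ has $O(r^d)$ non-zero entries per row. The sets $B^+$ of level 0 contain $O(n)$ nodes in total. Since $\sum_{k<\ell}1/m_k\le2/m_0$, the cost and depth follow. The error bound is proved in Appendix B. ∎

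Outside $B$, the first and last terms of Step 4 cancel in exact arithmetic. They are kept because they make (5) remove, inside $B$, the residual inherited from the parent. This prevents a new factor of $\kappa$ at each level.

## V. Fast Level Operators

In this section $A$ is LSI or layered. Periodic coordinates are unrolled, so that $G$ is regarded as a periodic matrix over $\mathbb Z$ in those directions. If $B=\prod_i[s_i,t_i)$, every node of $\partial B$ has a representative $x\in\prod_i[s_i-r,t_i+r)$ such that

$$x_i\in\{s_i,t_i\}+[-r,r)\quad\text{for some }i. \tag{6}$$

One such representative is fixed for each node of $\Sigma_P$. When these nodes are covered by several sets, each node is assigned to exactly one set. It then suffices to apply $G$ between every pair of covering sets, with zeros in the unused positions.

### A. Aliasing on interface grids

The first lemma embeds a convolution into a periodic one while controlling its norm. It uses the classical de la Vallée Poussin window.

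**Lemma 2.** Let $g$ be a matrix-valued function on $\mathbb Z^p$, with blocks of any size. Suppose that $[g(x-y)]_{x,y\in[0,2M)^p}$ has norm at most $\mu$. For every $K\ge4M$ there is a convolution on $(\mathbb Z/K\mathbb Z)^p$ whose kernel equals $g(x)$ for $|x|_\infty\le M$ and whose symbols have norm at most $3^p\mu$.

*Proof.* Let $\tau_M(s)=\max(0,1-|s|/M)$. For $M_i\in\{M,2M\}$ and real $\xi$, the matrix

$$\sum_x g(x)\,e^{-\sqrt{-1}\,\xi\cdot x}\prod_i\tau_{M_i}(x_i)$$

is the compression of the given matrix to a normalized plane wave on $\prod_i[0,M_i)$. Its norm is at most $\mu$. The window $w=2\tau_{2M}-\tau_M$ equals 1 for $|s|\le M$ and vanishes for $|s|\ge2M$. Periodize $g(x)\prod_iw(x_i)$ and expand the product. The absolute values of the coefficients sum to $3^p$. ∎

Let $2r\le m\le K$ be powers of two. A *comb of spacing $m$* in $(\mathbb Z/K\mathbb Z)^p$ is a set

$$\{x:\ x_i\in c+[0,2r)+m\mathbb Z\}.$$

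It is a union of $2r$ uniformly down-sampled grids. By aliasing, the spectrum of a vector on one of them is periodic up to a phase, so most of it is obtained by copying.

**Lemma 3.** For $1\le p\le d$, the map from a vector supported on a comb to all $K^p$ entries of its unitary DFT has a scheme of cost

$$O\Big(K^p\Big(\log 2r+\frac rm\log K\Big)\Big),$$

with depth and error constant $O(\log K)$ at scale 1. The same holds for its adjoint.

*Proof.* The offset $c$ contributes a diagonal unitary factor, so take $c=0$. Write $x_i=s+mj$ and $\xi_i=\nu+\zeta K/(2r)$, where $0\le s,\zeta<2r$, $0\le j<K/m$ and $0\le\nu<K/(2r)$. With $\omega_K=e^{-2\pi\sqrt{-1}/K}$,

$$\omega_K^{x_i\xi_i}=\omega_{K/m}^{j\nu}\;\omega_K^{s\nu}\;\omega_{2r}^{s\zeta}.$$

The transform therefore has three stages.

1. Apply unitary FFTs in $j$ and in the other $p-1$ coordinates. This costs $O((r/m)K^p\log K)$.
2. Extend the result periodically in $\nu$ and multiply by $\sqrt{2r/m}\,\omega_K^{s\nu}$. This costs $O(K^p)$.
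3. Apply unitary FFTs of length $2r$ in $s$. This costs $O(K^p\log 2r)$.

The matrix of the second stage and its entrywise modulus both have norm 1. Lemma 1 gives the bounds for the three stages and their adjoints. ∎

**Proposition 1.** For an LSI system, $S_0$ has a scheme of cost $O(n\log m_0)$. For $1\le k\le\ell$, the operator $S_k$ has a scheme of cost

$$O\Big(n\Big(\log 2r+\frac{r\log m_k}{m_{k-1}}\Big)\Big).$$

At every level $k$, the depth and error constant are $O(\log m_k)$ at scale $\gamma$.

*Proof.* Translate a box $P$ of level $k$ to the origin. Then $P^+$ is represented in $[-r,m_k+r)^d$, where coordinate differences are less than $2m_k$. The unrolled matrix $G$ has norm at most $4^d\gamma$ on a cube of side $4m_k\le4N$, because each node is repeated at most $4^d$ times.

Apply Lemma 2 with $M=2m_k$ and a power of two $K\in[4M,8M)$. The required block of $G$ becomes a submatrix of a periodic convolution with symbols of norm $O(\gamma)$. At level 0, apply this convolution by FFT.

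At a higher level, (6) shows that $\Sigma_P$ is covered by $2d$ combs of spacing $m_{k-1}$, with offsets $-r$ and $N-r$. For each pair of combs, use Lemma 3, multiply by the symbols, and use the adjoint in Lemma 3. There are $O(n/m_k^d)$ boxes, which gives the result. ∎

For fixed $r$, a single step of linear cost thus leads from boxes of side about $\log N$ to the entire grid.

### B. Small boxes

The remaining levels must cost $O(n)$ together. This is achieved by processing translates of a box at the same time.

**Proposition 2.** Let the system be LSI or layered. Let $1\le k<\ell$, and suppose that $m=m_k=2m_{k-1}$ and $m^2\le N$. Then $S_k$ has a scheme with cost $O(nr^2m^{-1/5})$, depth $O(\log m)$ and error constant $m^{O(1)}$ at scale $\gamma$.

*Proof.* Group the boxes according to their interval in the last coordinate. Each group has $J=\lceil N/m\rceil^{d-1}\ge m^{d-1}$ boxes. Translate them to the origin in the first $d-1$ directions, which leaves $G$ unchanged. All their interface grids then lie in one box with sides at most $2m$.

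By (6), these grids are covered by a common family of $O(r)$ coordinate hyperplanes in that box. In the first $d-1$ directions, the positions $\{0,m/2,m,N\bmod m\}+[-r,r)$ suffice. In the last direction, the positions depend only on the group.

Fix an ordered pair of hyperplanes, and put $p=\max(d-3,0)$. Among the first $d-1$ directions, choose $p$ that are parallel to both hyperplanes. The block of $G$ between the hyperplanes is a convolution in these directions. After zero padding, its coefficients are matrices of order

$$b=O(m^{d-1-p}),\qquad d-1-p\le2 .$$

Since $m\ge4$, we have $4m\le N$, so Lemma 2 applies with $M=2m$, $K=8m$ and $\mu=\gamma$. FFTs in the chosen directions cost $O(m^{d-1}\log m)$ per box. They reduce the block to $(8m)^p$ matrices of order $b$ and norm $O(\gamma)$. If $p=0$, there is one matrix and no transform.

These matrices are the same for all $J$ boxes in the group, and $b=O(J)$. By Lemma 1(c), their cost per box is

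$$O(m^pb^{7/5})=O\big(m^{\,d-1+\frac25(d-1-p)}\big)=O(m^{d-1/5}).$$

Summing over $O(r^2)$ pairs and $O(n/m^d)$ boxes gives the cost. All stages have depth $O(\log m)$ and error constant $m^{O(1)}$. The sum has scale $O(r^2\gamma)$. Since $r\le m$ and $\|S_k\|\le\gamma$, lowering the scale to $\gamma$ keeps the error constant of this form. ∎

## VI. Direct Multi-grid Methods of Linear Cost

### A. LSI systems

**Theorem 3.** For every LSI system of radius $r$ and every $N\ge\max(r,2)$, the matrix $\chi_\Omega G\chi_\Omega$ has a scheme with

$$\text{cost }O(n\log 2r),\qquad\text{depth }O(\log n),$$

and error constant $O(\kappa^2\log^Cn)$ at scale $\gamma$. The constants depend only on $d$ and $q$. In particular, these bounds hold for solving (1) whenever $A$ is an invertible convolution on $(\mathbb Z/N\mathbb Z)^d$.

*Proof.* Put $m_0=(2r)^{d+10}$. Let $\ell\ge1$ be the least integer with $2^{\ell-1}m_0\ge r\log N$, and put $m_k=2^km_0$ for $k<\ell$. If $\ell\ge2$, then $2r<\log N$, and hence

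$$m_{\ell-1}<2r\log N<\log^2N. \tag{7}$$

Suppose first that $N<m_{\ell-1}^2$. Then either $\ell=1$ and $\log N=O(\log 2r)$, or $N$ is bounded by (7). In both cases Lemma 2, with $M=N$, and one FFT convolution prove the theorem.

Now suppose that $N\ge m_{\ell-1}^2$. Use Proposition 1 at levels $0$ and $\ell$. Each costs $O(n\log 2r)$ and has depth and error constant $O(\log N)$. Use Proposition 2 at the intermediate levels. Their total cost is

$$O\Big(nr^2m_0^{-1/5}\sum_{k\ge1}2^{-k/5}\Big)=O(n).$$

If there are intermediate levels, (7) shows that their number is $O(\log\log N)$. It also shows that each has depth $O(\log\log N)$, including the sparse products, and error constant $(\log N)^{O(1)}$. Finally, $r^{d+1}\le m_0$. Theorem 2 now gives all three bounds. ∎

If a row of $\chi_\Omega G\chi_\Omega$ has $s$ non-zero entries, any scheme needs at least $s-1$ operations and depth at least $\log s$. For fixed $r$ and a dense inverse, Theorem 3 therefore has optimal order in both measures.

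Fast matrix multiplication makes the implied constants large. It can be avoided at a small asymptotic price. Here $\log^*n$ denotes the number of times the logarithm must be iterated to bring $n$ down to at most 1.

**Corollary 1.** For an LSI system with fixed $r$, a scheme built only from FFTs and sparse products has cost $O(n\log^*n)$, depth $O(\log n)$ and error constant $O(\kappa^2(\log^*n)^2\log n)$ at scale $\gamma$.

*Proof.* Bounded $N$ is handled by one FFT convolution. Otherwise, start from $m_\ell=N$ and let $m_{k-1}$ be the least power of two that is at least $\max(2r,\log m_k)$. Stop when the sides no longer decrease. Then $m_0=O(1)$, $\ell=O(\log^*n)$ and $\sum_k\log m_k=O(\log n)$. Use Proposition 1 at every level and apply Theorem 2. ∎

**Remark 1 (Set-up).** Suppose that the LSI system is periodic, $r$ is fixed and $N$ is a large power of two. At level $\ell$ one can take $K=N$ and omit Lemma 2. The symbols are then the inverses of those of $A$. Given the $N$th roots of unity, each is found in $O(1)$ operations.

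At the lower levels, take the local inverses from the Green's function of period $8m_{\ell-1}$. This period divides $N$, so its symbols are among those of $A^{-1}$. Hence this Green's function exists and its convolution has norm at most $\gamma$. The proofs of Section V apply to it unchanged, and its constants require only $(\log n)^{O(1)}$ operations. The entire set-up then takes $O(n)$ exact arithmetic operations.

### B. Layered systems

**Theorem 4.** Let $r$ be fixed and let $N$ be a power of two. For every layered system, $A^{-1}$ has a scheme with cost $O(n)$, depth $O(\log n)$ and error constant $O(\kappa^4\log^Cn)$ at scale $\gamma$.

*Proof.* Bounded $N$ is covered by Lemma 1(a). Otherwise use the hierarchy of Theorem 3. The boxes of level 0 have bounded size, so Lemma 1(a) applies $S_0$ at cost $O(n)$. Proposition 2 handles the intermediate levels. It remains to apply $S_\ell$.

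The DFT in the first $d-1$ directions turns $A$ into a direct sum of $N^{d-1}$ one-dimensional matrices $H_\xi$. Each has radius $r$, absolute row and column sums at most $\alpha$, and $\|H_\xi^{-1}\|\le\gamma$.

Apply Theorem 2 to each $H_\xi$, in dimension one, with box lengths $2r,4r,\dots,N$. Every interface grid now has $O(1)$ nodes, so the level operators can be applied by Lemma 1(a). This gives a scheme for $H_\xi^{-1}$ with cost $O(N)$, depth $O(\log N)$ and error constant $O(\kappa^2\log^2N)$ at scale $\gamma$.

Put $m=m_{\ell-1}\ge\log N$. Since $m$ divides $N$, the grid $\Sigma_\Omega$ is covered by $d$ sets. One is a union of $O(N/m)$ planes on which $x_d$ is constant. The other $d-1$ are products of $[0,N)$ with a comb of spacing $m$ in $(\mathbb Z/N\mathbb Z)^{d-1}$.

On the first set, compute the DFT by ordinary FFTs. On the others, use Lemma 3 in each plane, with $K=N$. These transforms and their adjoints cost $O(n+n\log N/m)=O(n)$. Thus $S_\ell$ has cost $O(n)$, depth $O(\log n)$ and error constant $O(\kappa^2\log^2n)$ at scale $\gamma$. A second application of Theorem 2 finishes the proof. ∎

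A fixed number of steps of iterative refinement removes both $n$ and $\kappa$ from the backward error.

**Corollary 2.** Let $X$ be finite, and let $E\ge\log 2r$ be an error constant from Theorem 3 or 4. Suppose that $\varepsilon\le c(E\kappa)^{-4/3}$ for a sufficiently small constant $c>0$. Starting from zero, apply the cycle four times, each time to the current residual, and add the corrections in the working precision. The result satisfies

$$(A+\delta A)\hat u=f,\qquad\|\delta A\|=O(\varepsilon\alpha\log 2r).$$

The proof is given in Appendix C. For LSI systems, the condition on the precision has the form $\varepsilon\le c\,\kappa^{-4}\log^{-C}n$.

### C. Planar domains

Other boundary conditions are reached through the capacitance matrix method [18]. Let $A$ be LSI, and let $D$ be a set of nodes with $D^+\subset\Omega$. Let $A_D$ be an invertible matrix on $D$. Extend $A_D$ and its inverse $H$ by zero, and put

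$$E_1=\chi_DA-A_D,\qquad E_2=A\chi_D-A_D .$$

**Corollary 3.** Let $d=2$ and let $r$ be fixed. If $E_1$ and $E_2$ have $O(N)$ non-zero rows and $O(N)$ non-zero columns, then $H$ has a scheme with cost $O(n)$ and depth $O(\log n)$. Its scale and error constant are bounded by a polynomial in $n$, $\alpha$, $\gamma$, $\|A_D\|$ and $\|H\|$.

*Proof.* We have $HA=\chi_D+HE_1$ and $AH=\chi_D+E_2H$. Multiplication by $G$ gives $H=\chi_DG+HE_1G$ and $H=G\chi_D+GE_2H$. Substituting the second identity into the first gives

$$H=\chi_DG+GZG,\qquad Z=E_1+E_2HE_1. \tag{8}$$

The matrix $Z$ is supported on $\Omega\times\Omega$ and has $O(N^2)=O(n)$ non-zero entries. Apply it by Lemma 1(a), noting that $\||Z|\|=O(\sqrt N\,\|Z\|)$. Apply $G$ by Theorem 3. ∎

The hypothesis holds when $D$ has $O(N)$ boundary nodes and $A_D$ is a matrix of bounded radius that uses the stencil of $A$ except within a bounded distance of the boundary.

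## VII. Example

The example of [1] is Helmholtz's equation on a periodic square, with symbol

$$a(z)=\sigma-z_1-z_1^{-1}-z_2-z_2^{-1},\qquad\sigma=4-\pi^2/9 .$$

Up to a unit, this is a monic quadratic in $z_2$ with discriminant

$$(\sigma-2-z_1-z_1^{-1})(\sigma+2-z_1-z_1^{-1}).$$

The two factors have no common root, and both have a double root only when $\sigma=0$. Hence $a$ is irreducible for every $\sigma\ne0$, including Poisson's case $\sigma=4$. Its exponents are not collinear. By Theorem 1, every exact red–black recursion produces a stencil with at least $c\,2^{k/2}$ coefficients at level $k$.

Since $4-\pi^2/9$ is transcendental, the Helmholtz symbol never vanishes at a pair of roots of unity. The periodic system is therefore invertible for every $N$. Theorem 3 solves it exactly in $O(n)$ operations and depth $O(\log n)$, although the number of wavelengths across the grid grows in proportion to $N$. The number $\kappa$ enters only the precision required.

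As a second example, take the standard Laplacian on $\mathbb Z^d$, $d\ge2$. It has a Green's function of at most logarithmic growth [19], so $\gamma=O(n\log n)$. Theorem 3 evaluates the free-space potential on $\Omega$ exactly in linear time. In two dimensions, Corollary 3 solves the Dirichlet problem on any domain with $D^+\subset\Omega$ and $O(N)$ boundary nodes.

Formula (8) also treats the Dirichlet problem on the cube $D=[1,N-1)^d$ in every dimension $d\ge2$. Here $Z$ uses $H$ only between the faces of $D$, and $H$ is diagonal in the sine basis. The sine coefficients of a vector on one face are obtained by a transform within that face, followed by one multiplication per coefficient. Even with dense one-dimensional transforms, this map and its adjoint have cost $O(n)$ and depth $O(\log n)$. The complete solver has the same bounds, with error amplification polynomial in $n$.

## VIII. Conclusions

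For a fixed stencil on a periodic cubic grid, an invertible system can be solved with exactness, linear cost, logarithmic depth and polynomial control of rounding errors at the same time. Shift invariance in all directions but one is enough when the side length is a power of two. The coarse grids that achieve this are unions of interfaces. Aliasing on these grids handles the large scales, and the repetition of identical boxes handles the small ones.

The results are asymptotic, and no implementation has been tested. The variant in Corollary 1 is the natural candidate for one. The powers of $\kappa$ have not been optimized. Systems with arbitrary coefficients in two or more directions are not covered.

## Appendix A: Proof of Theorem 1

The following consequence of the theorem of Brownawell and Masser [20] is used; see also Voloch [21]. Let $w_1,\dots,w_t$ be non-zero rational functions on a smooth projective complex curve of genus $\mathfrak g$, with all zeros and poles in a finite set $S$. If their sum vanishes and no proper non-empty subsum vanishes, then

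$$\deg(w_i/w_j)\le t^2(|S|+2\mathfrak g)\quad\text{for all }i,j. \tag{9}$$

Divisibility below refers to the unique factorization domain $\mathbb C[z_1^{\pm1},z_2^{\pm1}]$. In any exact reduction, computing modulo $a$ gives

$$4\bar a\tilde a\equiv(\bar F_Ra\bar F_I)^\star(\tilde F_Ra\tilde F_I)^\star=(\bar F_Ra\tilde F_I)^\star(\tilde F_Ra\bar F_I)^\star\equiv0,$$

where the last step uses (2). Hence $p$ divides one of the two coarse symbols. By induction, it divides a non-zero symbol at level $k$, whose exponents lie in a lattice $\Gamma$ of index $2^k$. Let $h$ be a minimal non-empty subsum of the terms of that symbol that is divisible by $p$. Let $t$ be its number of terms.

For each of the $2^k$ characters $\zeta$ of $\mathbb Z^2/\Gamma$, we have $h(\zeta z)=h(z)$. Thus $p(\zeta z)$ divides $h$. The differences of the exponents of $p$ generate a lattice $L$ of finite index $\nu$, since the exponents are not collinear. Two factors $p(\zeta z)$ and $p(\zeta'z)$ are associates only if $\zeta/\zeta'$ is trivial on $L$. So $h$ has at least $2^k/\nu$ pairwise non-associated factors of this form.

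In each factor, the largest and smallest exponents of $z_1$ differ by at least 1. These differences add under multiplication. Therefore two exponents of $h$ have a difference $e$ with $|e|_\infty\ge2^k/\nu$.

Take the smooth projective model of the curve $p=0$, and let $S$ contain the zeros and poles of $z_1$ and $z_2$. On this curve,

$$\deg z^e=\tfrac12\sum_{v\in S}\big|e_1\operatorname{ord}_vz_1+e_2\operatorname{ord}_vz_2\big| .$$

The right side defines a seminorm on $\mathbb R^2$ whose kernel is a rational subspace. If that kernel contained a non-zero integer vector, the corresponding monomial would be constant on the curve. Then $p$ would divide a binomial and have collinear exponents. Hence the seminorm is a norm, and $\deg z^e\ge c'|e|_\infty$ with $c'=c'(p)>0$.

By minimality, the terms of $h$ satisfy the hypothesis of (9). Consequently $t^2(|S|+2\mathfrak g)\ge c'2^k/\nu$, which proves the theorem. ∎

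## Appendix B: Proof of the Error Bound in Theorem 2

For a family $y=(y_B)$, write $\|y\|_k^2=\sum_B\|y_B\|^2$, with the sum over the boxes of level $k$.

Let $\delta_B$ be the local error in computing $v_B$. This is the computed value minus the exact right side in Table I evaluated at the computed data. Define $\delta'_B$ in the same way for $u_B$, with $\delta'_\Omega=0$. Both are supported on $\Sigma_B$. Put

$$\Delta=\max_k\max(\|\delta\|_k,\|\delta'\|_k).$$

Define vectors on the whole sets $B^+$ by $\hat v_B=G_B\chi_Bf+\delta_B$ at level 0, by $\hat u_\Omega=\hat v_\Omega$, and by

$$\hat v_P=G_P\sum_{B\prec P}\chi_BA\hat v_B+\delta_P,$$

$$\hat u_B=\hat v_B+\chi_{B^+}\hat u_P-G_B\chi_BA\hat u_P+\delta'_B .$$

By (3)–(5), these agree with the computed vectors on the interface grids.

*From fine to coarse levels.* Let $\rho_B=\chi_B(A\hat v_B-f)$. Definition 5 gives

$$\rho_P=\sum_{B\prec P}\rho_B+\chi_PA\delta_P,\qquad \hat v_P-G_P\chi_Pf=G_P\sum_{B\prec P}\rho_B+\delta_P,$$

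with empty sums at level 0. The residuals of one level have disjoint supports. Therefore

$$\|\rho\|_k\le(k+1)\alpha\Delta,\qquad\|(\hat v_B-G_B\chi_Bf)_B\|_k\le(k+1)\kappa\Delta. \tag{10}$$

*From coarse to fine levels.* Multiply the recurrence for $\hat u_B$ by $\chi_BA$. The two terms containing $\hat u_P$ cancel, leaving

$$\chi_B(A\hat u_B-f)=\rho_B+\chi_BA\delta'_B. \tag{11}$$

This also holds for $B=\Omega$. Put $z_\Omega=\hat u_\Omega-u$, and put $z_B=\hat u_B-\chi_{B^+}\hat u_P$ for $B\prec P$. Using (11) for $P$ gives

$$z_B=(\hat v_B-G_B\chi_Bf)-G_B\chi_B(\rho_P+\chi_PA\delta'_P)+\delta'_B .$$

Together with (10), this shows that $\|z\|_k=O(\ell\kappa\Delta)$ at every level.

The vector $\hat u_B-\chi_{B^+}u$ is the sum of $\chi_{B^+}z_{B'}$ over $B'=B$ and the ancestors $B'$ of $B$. Since the sets $B^+$ of one level overlap at most $3^d$ times,

$$\|(\hat u_B-\chi_{B^+}u)_B\|_k\le3^{d/2}\sum_{j\ge k}\|z\|_j=O(\ell^2\kappa\Delta). \tag{12}$$

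*Size of the local errors.* By (10) and (12), both $\|\hat v\|_k$ and $\|\hat u\|_k$ are $O(\gamma\|f\|+\ell^2\kappa\Delta)$. Step 1 has error constant $\eta$ at scale $\gamma$. At each level, Steps 2 and 4 have error constant $\eta'=O(\eta+\log 2r)$ at scale $O(\kappa)$, and we may take $\eta'\ge\eta$. For $\varepsilon\le1/\eta'$ it follows that

$$\Delta\le C\eta'\varepsilon\kappa\,(\gamma\|f\|+\ell^2\kappa\Delta),$$

with $C\ge1$. If $\varepsilon\le1/(2C\eta'\ell^2\kappa^2)$, this gives $\Delta\le2C\eta'\varepsilon\kappa\gamma\|f\|$. Substituting into (12) with $k=0$ bounds the output error by $O(\ell^2\kappa^2\eta'\varepsilon\gamma\|f\|)$, as required. ∎

## Appendix C: Proof of Corollary 2

Assume $f\ne0$. Put $\lambda=\log 2r$ and $\theta=E\kappa\varepsilon$. The hypothesis implies $\theta\le c$ and $\theta^4\le\varepsilon$. Let $u_j$ be the computed iterates, with $u_0=0$, and let $\rho_j=f-Au_j$.

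We have $\|f\|\le\alpha\|u\|$ and $\|u_j\|\le\|u\|+\gamma\|\rho_j\|$. By Lemma 1(a), the computed residual is $\rho_j+\phi_j$ with

$$\|\phi_j\|=O(\lambda\varepsilon)\,(\alpha\|u\|+\kappa\|\rho_j\|).$$

The cycle returns $A^{-1}(\rho_j+\phi_j)+\psi_j$, where $\|\psi_j\|\le E\varepsilon\gamma\|\rho_j+\phi_j\|$. Adding this to $u_j$ gives

$$u_{j+1}=u+A^{-1}\phi_j+\psi_j+\zeta_j,\qquad\|\zeta_j\|\le\varepsilon\|u+A^{-1}\phi_j+\psi_j\|.$$

Hence $\rho_{j+1}=-\phi_j-A\psi_j-A\zeta_j$. Since $\lambda\le E$, these bounds give

$$\|\rho_{j+1}\|=O\big(\theta\|\rho_j\|+\lambda\varepsilon\alpha\|u\|\big).$$

After four steps, $\|\rho_4\|=O((\theta^4+\lambda\varepsilon)\alpha\|u\|)=O(\lambda\varepsilon\alpha\|u\|)$. Therefore $\|u_4-u\|=O(\lambda\varepsilon\kappa\|u\|)\le\|u\|/2$ when $c$ is small enough. With $\hat u=u_4$, the matrix $\delta A=\rho_4\hat u^H/\|\hat u\|^2$ has the stated properties. ∎
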